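# A Sharp Threshold for the Deadheading Cost of the Mixed General Routing Problem with Eulerian Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well the deadheading cost of the Mixed General Routing Problem can be approximated when the required links and vertices form a fixed number $p\ge 2$ of Eulerian components. The answer depends on the least positive slack $\lambda$ that the required links leave in a balanced-set inequality. If $\lambda\ge 2(p-1)$, ratio 2 is attainable in polynomial time and, unless P = NP, no smaller ratio is. If $\lambda<2(p-1)$, no finite ratio is attainable unless P = NP. In particular, the problem is NP-hard for one required cycle and one further required vertex. The same limits hold unconditionally for the relaxation given by all inequalities valid on configuration graphs with up to a small constant fraction of the vertices. On our instances these include every Honeycomb and Path-Bridge inequality.

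**Key Words:** Polyhedral Combinatorics, Mixed General Routing Problem, Honeycomb Inequalities, Integrality Gap, Approximation.

## 1 Introduction

The Mixed General Routing Problem (MGRP) asks for a cheapest closed walk through prescribed links and vertices of a mixed graph. Removing one copy of each required link from the walk leaves a *semitour*. Its cost, the deadheading cost, is the objective in the formulation of Corberán, Romero & Sanchis (2003). All ratios proved here refer to this cost.

Corberán, Mejía & Sanchis (2005) strengthened that formulation with the Honeycomb and Honeycomb$_{02}$ inequalities. Their facet theorems concern configurations whose required links are even and balanced, that is, Eulerian. The Honeycomb$_{02}$ theorem also asks that balance survive the addition of certain pairs of parallel arcs. We ask how much any further family of inequalities could achieve when the required links are Eulerian. The answer turns on a quantitative version of that last condition.

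The closest earlier results are the following.

- The Mixed Chinese Postman Problem is polynomially solvable when all degrees are even (Edmonds & Johnson, 1973). Without that assumption, its deadheading cost is NP-hard to approximate (Zaragoza Martínez, 2003).
- The undirected and directed Rural Postman Problems are polynomially solvable for a fixed number of required components. See Frederickson (1979) and Gutin, Wahlström & Yeo (2017).
- For the *total* tour cost, ratio $\alpha$ for the metric Asymmetric Traveling Salesman Problem (ATSP) gives ratio $\alpha+3$ for the Mixed Rural Postman Problem (van Bevern, Komusiewicz & Sorge, 2017).
- Further facets were found by Corberán, Plana & Sanchis (2006, 2008). Judging inequalities by their worst-case ratio follows Goemans (1995).

The first two items suggest that a few Eulerian components should be easy. We show that they are not. Fix the number $p\ge2$ of components and the parameter $\lambda$, which we call the *reserve*. The best possible ratios are then as follows.

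| | $\lambda\ge 2(p-1)$ | $\lambda<2(p-1)$ |
|---|---|---|
| Polynomial algorithms, if P ≠ NP | exactly 2 | unbounded |
| All inequalities on at most $r$ node sets, for any $r\ge p$, without required arcs | exactly 2 | unbounded |
| Cost-independent linear formulations of size $2^{\lvert V\rvert^{o(1)}}$ | at least 2 | unbounded |

The examples for the second row have only $O(r)$ vertices.

Section 2 sets up the notation and Section 3 proves the upper bounds. Section 4 constructs the instances used in Section 5 for the lower bounds, where we also let $p$ vary. Section 6 shows that on the two simplest hard families the K-C$_{02}$ inequalities become exact once integrality is imposed.

## 2 Problem definition and notation

Let $G=(V,E,A)$ be a strongly connected mixed graph with costs $c\ge0$. Parallel links are allowed. As in Corberán, Mejía & Sanchis (2005), all vertices and edges are required, and $A_R$ is the set of required arcs. The *R-sets* are the vertex sets of the $p$ components of $(V,E,A_R)$, isolated vertices included.

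For $S\subset V$, let $E(S)$ be the set of edges with exactly one end in $S$. Let $A^+(S)$ and $A^-(S)$ be the arcs leaving and entering $S$, and let $\delta(S)$ be the union of the three sets. We identify multisets of links with their incidence vectors and write $x^R$ for the required links.

A vector $x\in\mathbb Z_+^{E\cup A}$ is a semitour if $x+x^R$ is the multiset of links of a closed walk visiting all vertices. The convex hull of the semitours is MGRP($G$), and opt is their least cost.

An instance is *Eulerian* if its edges can be oriented so that the required links have equal in-degree and out-degree at each vertex. Equivalently, the required links are even and balanced (Ford & Fulkerson, 1962). The balanced-set inequalities are

$$x(A^+(S))-x(A^-(S))-x(E(S))\le \sigma(S):=|E(S)|-|A_R^+(S)|+|A_R^-(S)|. \tag{1}$$

The *reserve* $\lambda$ of an Eulerian instance is the least positive value of $\sigma$, with $\lambda=\infty$ if $E=\emptyset$. Thus, whenever the required links stay balanced after two parallel arcs are added, they stay balanced after $\lambda$ such arcs are added. If $A_R=\emptyset$, then $\lambda$ is the least edge-connectivity of a nontrivial required component.

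Fix an orientation as above. The *reversal digraph* $D$ has an arc $(v,u)$ for each edge oriented from $u$ to $v$. Since equally many oriented required links enter and leave $S$,

$$\text{exactly } \sigma(S)/2 \text{ arcs of } D \text{ enter } S. \tag{2}$$

In particular, a finite reserve is even.

For a multiset or flow $X$ of directed links, let the *excess* $\partial X$ be the vector of inflow minus outflow. Reversing the edges that correspond to $F\subseteq D$ changes the excess by $2\partial F$. Hence $x$ is a semitour if and only if it connects the R-sets and its edge copies can be oriented to give a multiset $X$ with

$$\partial X+2\,\partial F=0\quad\text{for some set }F\subseteq D. \tag{3}$$

Given a partition $\mathcal B$ of $V$, let $G/\mathcal B$ be obtained by shrinking each class to one node. All links are kept, some as loops, and the classes need not be connected. Define

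$$P_r(G)=\bigcap_{|\mathcal B|\le r}\mathrm{MGRP}(G/\mathcal B),\qquad \mathrm{LB}_r=\inf\{cx: x\in P_r(G)\}.$$

Then $\mathrm{LB}_r\le\mathrm{opt}$, with equality for $r=|V|$. Every inequality valid on a configuration graph with at most $r$ nodes holds on $P_r(G)$, whatever its coefficients. This relaxation is in the spirit of the local cuts of Applegate et al. (2001).

## 3 Upper bounds for a large reserve

Reversing an edge moves two units of flow at no cost. We therefore look for semitours in which all multiplicities are even. The use of reversal arcs in a flow problem goes back to Edmonds & Johnson (1973), and enumerating the connecting links is the standard method for fixed $p$.

Call a multiset $X$ of arcs and oriented edges of $G$ *admissible* if $\partial X+\partial F=0$ for some multiset $F$ of arcs of $D$. Here $F$ may repeat arcs arbitrarily often. By (3), every semitour has an admissible orientation.

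**Lemma 1** *Let $G$ be Eulerian with $p\ge2$ and $\lambda\ge2(p-1)$. Let $X$ be admissible, and let $J\subseteq X$ consist of $p-1$ arcs connecting the R-sets. Then there are a multiset $Y$ with $J\subseteq Y\subseteq X$ and a set $F'\subseteq D$ such that $\partial Y+\partial F'=0$.*

**Proof:** Write $u\leadsto v$ if $D$ has a directed path, possibly empty, from $u$ to $v$. A *circuit* is a cyclic sequence $(a_1,\dots,a_k)$ of members of $X$ with $\mathrm{head}(a_i)\leadsto\mathrm{tail}(a_{i+1})$ for all $i$. Decomposing $X\cup F$ into directed cycles shows that $X$ can be partitioned into circuits. Take a partition with as many circuits as possible.

For one of these circuits, put

$$I_i=\{w:\ \mathrm{head}(a_i)\leadsto w\leadsto \mathrm{tail}(a_{i+1})\}.$$

These sets are pairwise disjoint. Indeed, if $I_i$ met $I_j$ with $i<j$, then $(a_{i+1},\dots,a_j)$ and $(a_{j+1},\dots,a_i)$ would both be circuits, contrary to maximality.

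Suppose $u\leadsto v$ and $u\ne v$. Every set containing $v$ but not $u$ is entered by an arc of $D$. By (2), it is then entered by at least $\lambda/2\ge p-1$ arcs. Menger's theorem gives a unit flow from $u$ to $v$ in $D$ with at most $1/(p-1)$ on each arc.

Send such a flow from $\mathrm{head}(a_i)$ to $\mathrm{tail}(a_{i+1})$ for every $i$ for which these vertices differ. The $i$-th flow stays inside $I_i$. Hence the whole circuit puts at most $1/(p-1)$ on each arc of $D$.

Let $Y$ be the union of the at most $p-1$ circuits containing the members of $J$. Their flows add up to some $f\in[0,1]^D$ with $\partial Y+\partial f=0$. By flow integrality, $f$ can be replaced by a 0–1 vector $F'$. ♦

**Theorem 1** *Consider Eulerian instances with $p\ge2$ and $\lambda\ge2(p-1)$.*

*(a) For fixed $p$, a semitour of cost at most $2\,\mathrm{opt}$ can be found in polynomial time.*

*(b) If $A_R=\emptyset$, then $\mathrm{opt}\le2\,\mathrm{LB}_r$ for all $r\ge p$.*

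*(c) If $A_R=\emptyset$, a polynomial $\alpha$-approximation for the metric ATSP gives a polynomial $2\alpha$-approximation, even when $p$ is not fixed.*

**Proof:** For a set $J$ of $p-1$ arcs connecting the R-sets, consider the following minimum-cost circulation problem. The arcs of $G$ and both directions of its edges have their original costs and unlimited capacity. The arcs of $D$ have cost 0 and capacity 1. The arcs of $J$ have lower bound 1.

By (3), discarding the $D$-arcs of an integer solution and doubling the rest gives a semitour. If $J$ lies in an admissible $X$, Lemma 1 shows that an optimal solution gives a semitour of cost at most $2c(X)$.

For (a), try every $J$. One of them lies in an optimal semitour.

For (b) and (c), let $\tau$ be the optimum after each R-set is shrunk to a node. Then $\tau\le \mathrm{LB}_p\le\mathrm{opt}$, and $\tau$ is the ATSP optimum in the shortest-path metric of the shrunk graph. When $A_R=\emptyset$, every R-set is strongly connected in $D$. So the arcs between R-sets in any spanning closed walk of the shrunk graph form an admissible multiset, and it contains a suitable $J$. An optimal walk proves (b), and an $\alpha$-approximate walk proves (c). ♦

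The restriction $A_R=\emptyset$ in (b) is necessary. Take two directed cycles of very expensive required arcs. Join them by a directed Hamiltonian cycle $C$ of $\ell$ unit-cost arcs that alternates between them, where $2r$ divides $\ell$. Then $\lambda=\infty$ and $\mathrm{opt}=\ell$. If $|\mathcal B|\le r$, then $C$ splits in $G/\mathcal B$ into at least $\ell/r$ directed cycles, which can be grouped into exactly $\ell/r$ semitours. Hence $(r/\ell)C\in P_r(G)$ and $\mathrm{LB}_r\le r$.

## 4 Ring instances

We begin with an illustration. Let $s,s',t,t'$ be consecutive vertices of a required cycle whose edges are too expensive to repeat. The arcs $u\to s\leftarrow t\to v$ create excess 2 at $s$ and $-2$ at $t$. Reversing the edges between $s$ and $t$ repairs this for free, so the three arcs act like a single arc from $u$ to $v$.

The same is true of $u'\to s'\leftarrow t'\to v'$. The two paths cannot both be used, because four arcs would enter $\{s,s'\}$ and only two edges could leave. We use this exclusion to encode paths avoiding forbidden pairs, as studied by Gabow, Maheshwari & Osterweil (1976).

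### 4.1 Blocks and chains

Fix $\mu\ge1$. A *ring* is a cyclic sequence of at least three vertices, with $\mu$ parallel required edges between consecutive vertices. Its reserve is $\lambda=2\mu$. We orient it counterclockwise, so the arcs of $D$ run clockwise. All arcs of $G$ introduced below are non-required.

A *block of width $w$* consists of $2w$ consecutive ring vertices: $w$ *sinks*, followed clockwise by $w$ *sources*. No arc of $G$ leaves a sink or enters a source. The *middle* of the block is the ordered pair formed by its last sink and its first source. Different blocks are vertex-disjoint.

**Lemma 2** *(a) In a semitour $x$ with $x(E)=0$, each sink receives an even number of arcs, and the sinks of a block receive at most $2\mu$ in total.*

*(b) Suppose $k$ sinks of a block have excess 2 and $k$ of its sources have excess $-2$. If $k\le\mu$, these excesses are cancelled by $2\partial F$ for a set $F\subseteq D$ inside the block that has exactly $k$ arcs across the middle. If $k=w=\mu+1$, the same holds after one fictitious arc across the middle is added to $D$.*

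**Proof:** Required degrees are even, so all degrees in $x$ are even. Only $2\mu$ edges, and no arcs, are available for leaving the set of sinks. This gives (a).

For (b), send one unit clockwise from each of the $k$ sinks to a different one of the $k$ sources. The load is $k$ across the middle and at most $\min(k,w-1)$ elsewhere. ♦

A *choice system* consists of disjoint nonempty sets $W_1,\dots,W_n$ of *options* and a list of *conflicts*, each a pair of options from different sets. A *selection* $\omega$ takes one option from each set. It is *proper* if it contains no conflict.

The *chain* of a choice system is placed on a ring as follows.

- Add a set $W_0=\{o^*\}$ containing a dummy option.
- For each conflict $\{o,o'\}$, create a block of width $\mu+1$ and pair its sinks with its sources. Assign one pair to $o$, one to $o'$, and the other $\mu-1$ to $o^*$.
- Create ring vertices $v_0,\dots,v_{n+1}$ outside these blocks.
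- For each $o\in W_i$, $0\le i\le n$, with assigned pairs $(s^1,t^1),\dots,(s^k,t^k)$, create the path
$$Z_o:\quad v_i\to s^1\leftarrow t^1\to s^2\leftarrow t^2\to\cdots\to s^k\leftarrow t^k\to v_{i+1}.$$
If $k=0$, this is a single arc.

One further arc, the *exit arc*, leaves $v_{n+1}$. No other arcs meet the vertices of the chain, except at $v_0$.

Let $Z(\omega)$ be the union of $Z_{o^*}$ and the paths of the options in $\omega$. If $\omega$ contains $j$ options of a conflict, then $Z(\omega)$ uses $\mu-1+j$ pairs of its block.

**Lemma 3** *(a) If $\omega$ is proper, there is a set $F\subseteq D$ inside the blocks of the chain such that $\partial Z(\omega)+2\partial F$ is the excess of a single arc from $v_0$ to $v_{n+1}$.*

*(b) If a semitour $x$ has $x(E)=0$ and is odd on the exit arc, then $x\ge Z(\omega)$ for some proper $\omega$.*

**Proof:** Part (a) follows from Lemma 2(b), since at most $\mu$ pairs are used in each block.

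For (b), each inner vertex of $Z_o$ meets exactly two arcs, so $x$ has constant parity along $Z_o$. Even degree at $v_{n+1},v_n,\dots,v_1$ then shows, in turn, that each of $W_n,\dots,W_0$ has an odd number of options with odd paths. Choose one such option from each set. If two chosen options formed a conflict, all $\mu+1$ sinks of its block would receive at least two arcs. This contradicts Lemma 2(a). ♦

### 4.2 Two families of instances

Given a choice system, we define two Eulerian instances $G_1$ and $G_0$. Each consists of a ring carrying the chain and $p-1$ isolated required vertices. Each comes with a multiset $y$ of arcs that closes the chain.

**Instance $G_1$, for $p\ge2$.** Add the path $v_{n+1}\to z_1\to\cdots\to z_{p-1}\to v_0$, and let $y$ be one copy of it. The exit arc costs 1, every edge costs 2, and all other arcs cost 0.

**Instance $G_0$, for $p\ge\mu+2$**, that is, for $\lambda<2(p-1)$. Put on the ring one more block, of width $\mu$, with sinks $s_1,\dots,s_\mu$ and sources $t_1=v_0,t_2,\dots,t_\mu$. Add the paths

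$$L_0:\ v_{n+1}\to z_0\to s_1,\qquad L_j:\ t_j\to z_j\to s_j\quad(1\le j\le\mu).$$

Subdivide $(z_0,s_1)$ with the remaining $p-\mu-2$ isolated required vertices. Put $y=L_0+L_1+2(L_2+\dots+L_\mu)$. Edges cost 1 and arcs cost 0.

For $\kappa\in\{0,1\}$, the vector $x(\omega)=y+Z(\omega)$ connects the R-sets of $G_\kappa$ and has cost $\kappa$.

**Lemma 4** *In $G_\kappa$, the vector $x(\omega)$ is a semitour for every proper $\omega$. Conversely, every semitour $x$ of cost less than $\kappa+1$ satisfies $x\ge Z(\omega)$ for some proper $\omega$.*

**Proof:** In $G_1$, the first claim follows from Lemma 3(a) and (3). In $G_0$, there remains excess 2 at each $s_j$ and $-2$ at each $t_j$, which Lemma 2(b) cancels.

A semitour of cost less than $\kappa+1$ has $x(E)=0$. By Lemma 3(b), it suffices to show that it uses the exit arc exactly once.

In $G_1$, this arc is needed to reach $z_1$, and a second copy would be too expensive.

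In $G_0$, the vector $x$ is constant and positive along each $L_j$. By Lemma 2(a), each of the $\mu$ sinks $s_j$ therefore receives exactly two arcs. Both $L_0$ and $L_1$ end at $s_1$, so each is used once. ♦

## 5 Lower bounds

In Theorems 2 to 4, $p\ge2$ and the even number $\lambda=2\mu\ge2$ are fixed. All instances are Eulerian, with $p$ R-sets, reserve $\lambda$ and no required arcs.

### 5.1 Polynomial algorithms

**Theorem 2** *It is NP-hard to approximate opt within any ratio smaller than 2. If $\lambda<2(p-1)$, it is NP-hard to decide whether $\mathrm{opt}=0$.*

**Proof:** Given a 3SAT formula, let $W_i$ be the set of literal occurrences in clause $i$. Let complementary literals in different clauses form the conflicts. A proper selection exists exactly when the formula is satisfiable. By Lemma 4, $G_\kappa$ has $\mathrm{opt}\le\kappa$ in that case and $\mathrm{opt}\ge\kappa+1$ otherwise. ♦

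For $p=\lambda=2$, the required links form one simple cycle through all vertices but one. The exact problem is thus NP-hard in that case, for total cost as well as for deadheading cost.

### 5.2 Configuration inequalities

The next result uses no complexity assumption. We construct one fractional point that becomes an average of four semitours after any shrinking to at most $r$ nodes.

**Theorem 3** *For every $r\ge2$ there is an instance with $O(\lambda r+p)$ vertices such that $\mathrm{LB}_r\le1$ and $\mathrm{opt}\ge2$. If $\lambda<2(p-1)$, there is also one with $\mathrm{LB}_r=0$ and $\mathrm{opt}\ge1$.*

**Proof:** Let $n=8r+1$ and $W_i=\{(i,a):a\in\mathbb Z_4\}$ for $i=1,\dots,n$, with these indices read cyclically. The conflicts are the pairs $\{(i,a),(i+1,b)\}$ with $a\equiv b\pmod 2$.

Parities cannot alternate around an odd cycle, so no selection is proper. By Lemma 4, $G_\kappa$ has $\mathrm{opt}\ge\kappa+1$. There are $8n$ conflicts, which gives the stated size.

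The point

$$x^*=y+Z_{o^*}+\frac14\sum_{i=1}^n\sum_{o\in W_i}Z_o$$

has cost $\kappa$. Fix a partition $\mathcal B$ with at most $r$ classes. It suffices to show that $x^*\in\mathrm{MGRP}(G/\mathcal B)$.

**a) Four forests.** Let $C(i,a)$ be the conflict $\{(i,a),(i+1,a)\}$. Let $m(i,a)$ be the middle of its block, viewed as an arc or loop on the node set $\mathcal B$. Put $N=\{1,3,\dots,8r-1\}$, so that $|N|=4r$.

For $a=0,1,2,3$ in turn, choose a maximal set $N_a\subseteq N$, disjoint from those already chosen, such that the arcs $m(i,a)$ with $i\in N_a$ form a forest when directions are ignored. Each $N_a$ has at most $r-1$ elements, so some $h\in N$ belongs to none of them.

By maximality, the $a$-th forest contains a path $Q_a$, possibly empty, from the tail of $m(h,a)$ to its head. This path may use its arcs forwards or backwards.

**b) Four selections.** Colour the positions $h+1,h+2,\dots,h+n=h$ alternately white and black, starting with white. Since $n$ is odd, $h$ is white too. The pairs $\{i,i+1\}$ with $i\in N$ are disjoint, and each pair other than $\{h,h+1\}$ has exactly one white position.

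*Mark* the white position of $\{i,i+1\}$ if $i\in N_a$ for some $a$ and $Q_a$ uses $m(i,a)$ forwards. Define

$$d_j=\begin{cases}1&\text{if } j \text{ is black},\\ 2&\text{if } j\text{ is marked},\\ 0&\text{otherwise},\end{cases}\qquad \omega_a=\{(j,a+d_j):1\le j\le n\}.$$

These selections have three properties.

1. Every option of $W_1,\dots,W_n$ lies in exactly one $\omega_a$. Hence $x^*=\frac14\sum_a x(\omega_a)$.
2. The only conflict contained in $\omega_a$ is $C(h,a)$. This is because $d_h=d_{h+1}=0$ and the parity of $d_j$ alternates elsewhere.
3. For $i\in N_a$, the selection $\omega_a$ contains no option of $C(i,a)$ if $Q_a$ uses $m(i,a)$ forwards, and exactly one otherwise. Here we use that the sets $N_a$ are disjoint.

**c) Repair in the shrunk graph.** Fix $a$ and apply Lemma 2(b) in every block. By property 2, we obtain a set $F$ with $\partial x(\omega_a)+2\partial F=0$. It consists of arcs of $D$ and a single fictitious arc, across the middle of the block of $C(h,a)$.

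By property 3, $F$ uses $\mu-1$ of the $\mu$ arcs across each forward middle of $Q_a$, and all $\mu$ across each backward middle. Delete the fictitious arc, add the unused arc at each forward middle, and delete one arc at each backward middle.

The new set lies in $D$. In $G/\mathcal B$ it has the same excess as $F$, because $Q_a$ joins the ends of the fictitious arc. By (3), $x(\omega_a)$ is a semitour of $G/\mathcal B$. Property 1 completes the proof. ♦

Since $\mathrm{LB}_{|V|}=\mathrm{opt}$, the linear dependence of the size on $r$ is best possible. By Theorem 1(b), so is the ratio 2 when $r\ge p$ and $\lambda\ge2(p-1)$.

**Corollary 1** *The gaps of Theorem 3 occur for the relaxation containing all connectivity, balanced-set, R-odd cut, K-C, Path-Bridge and Honeycomb inequalities, including the 02 versions and the sequentially lifted ones of Corberán, Mejía & Sanchis (2005).*

**Proof:** Cut configurations have two nodes, and K-C and Path-Bridge configurations have at most $p+1$.

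The parts of a divided Honeycomb set must be joined by required links. In $G_\kappa$, only the set containing the ring can therefore be divided. Each part is adjacent in the skeleton to one of at most $p-1$ undivided sets. The distance conditions allow an undivided set to be adjacent to at most one part, or two in the 02 version. So the configuration has at most $3(p-1)$ nodes.

All these inequalities are valid on their configuration graphs. Apply Theorem 3 with $r=3p$. ♦

Zero costs are not essential. After multiplying all costs by $M$ and adding 1 to each link, $x^*$ and $x(\omega)$ cost at most $\kappa M+2|A|$. Instances without a proper selection have optimum at least $(\kappa+1)M$. The ratios tend to 2 and to infinity as $M$ grows.

### 5.3 Formulations with additional variables

A *formulation of size $s$* for $G$ is a polyhedron $Q\supseteq\mathrm{MGRP}(G)$ that is the projection of a linear system with $s$ inequalities. It may depend on $G$ but not on the costs.

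We use Corollary 1.3 of Kothari, Meka & Raghavendra (2017). A linear relaxation of Max-Cut assigns to each $m$ a polytope, possibly described with additional variables, containing a point for each bipartition of $m$ vertices. It assigns to each graph on these vertices a linear objective that equals the cut size at those points. Their result implies that, if the size is $2^{m^{o(1)}}$, then for every $\varepsilon>0$ some graph with at least one edge has relaxed value at least $2-\varepsilon$ times its maximum cut.

**Theorem 4** *For any family of formulations of size $2^{|V|^{o(1)}}$ for these graphs, the supremum over instances of $\mathrm{opt}/\min\{cx:x\in Q,\ x\ge0\}$ is at least 2. It is infinite if $\lambda<2(p-1)$.*

**Proof:** Take an option set $\{0,1\}$ for each $i\le m$ and an option set $\{00,01,10,11\}$ for each pair $i<j\le m$. An option for $ij$ conflicts with each option for $i$ or $j$ that disagrees with it. Proper selections then correspond to bipartitions, and $G_\kappa$ has $O(m^2)$ vertices and links.

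Let $x_{ij,ab}$ be the variable of the first arc in the path of option $ab$ for $ij$. For a nonempty edge set $H$ on $\{1,\dots,m\}$, put

$$g_H(x)=\frac1{|H|}\sum_{ij\in H}(x_{ij,00}+x_{ij,11}).$$

For proper $\omega$, the value $g_H(x(\omega))$ is the fraction of edges left uncut. Thus $Q\cap\{0\le x\le2,\ cx\le\kappa\}$, with objectives $|H|(1-g_H)$, is a relaxation of Max-Cut of size $2^{m^{o(1)}}$. The constant term is handled by a coordinate fixed to 1.

Let $0<\varepsilon\le1/2$. The cited result gives $H$ and a point $\bar x$ of this polytope with $1-g_H(\bar x)\ge(2-\varepsilon)\beta$, where $\beta$ is the maximum cut fraction of $H$. From $\beta\ge1/2$ we get $g_H(\bar x)\le\varepsilon/2$. From $g_H(\bar x)\ge0$ we get $\beta\le2/3$.

Now use the cost function $cx+3g_H(x)$. The point $\bar x$ costs at most $\kappa+3\varepsilon/2$. By Lemma 4, a semitour either has $cx\ge\kappa+1$, or has $cx=\kappa$ and $g_H(x)\ge1-\beta\ge1/3$. The ratio is therefore at least $(\kappa+1)/(\kappa+3\varepsilon/2)$. Let $\varepsilon$ tend to 0. ♦

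### 5.4 A variable number of components

When $p$ is part of the input, the factor 2 multiplies the hardness of the ATSP. This is the counterpart of Theorem 1(c).

**Theorem 5** *Let $\alpha\ge1$. Suppose a polynomial reduction maps each 3SAT formula to a metric ATSP instance and a number $b$, with optimum at most $b$ if the formula is satisfiable and greater than $\alpha b$ otherwise. Then ratio $2\alpha$ is NP-hard to attain on Eulerian instances with $A_R=\emptyset$ and $\lambda\ge2(p-1)$.*

**Proof:** Let the ATSP instance have $p$ cities, and put $\mu=p-1$. For each city $i$, create a ring with a distinguished vertex $w_i$. For each $j\ne i$, place on this ring a chain for the choice system of the formula, with $v_0=w_i$. Its exit arc goes to $w_j$ and costs the distance from $i$ to $j$. All other arcs cost 0, and edges cost more than $2\alpha b$.

If the formula is satisfiable, fix a proper $\omega$. For each step of an optimal ATSP tour, take $Z(\omega)$ and the exit arc in the corresponding chain. By Lemma 3(a), this is a semitour of cost at most $b$.

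If it is unsatisfiable, suppose some semitour costs at most $2\alpha b$. It uses no edge, so by Lemma 3(b) it is even on every exit arc. Halving these multiplicities gives a connected Eulerian digraph on the cities, of cost at most $\alpha b$. Shortcutting gives an ATSP tour of no greater cost, a contradiction. ♦

The hypothesis holds, for instance, for every $1\le\alpha<75/74$ (Karpinski, Lampis & Schmied, 2015). Hence Theorem 1(a) does not extend to variable $p$ unless P = NP.

## 6 The effect of branch and bound

The algorithm of Corberán, Mejía & Sanchis (2005) ends by imposing integrality, without parity constraints. For an isolated required vertex $z$ and a partition $\{M_0,\{z\},M_2\}$ of $V$, their K-C$_{02}$ inequality with $K=2$ can be written as

$$x(\delta(M_2))+2\,x(A(z:M_0))\ge2, \tag{4}$$

where $A(z:M_0)$ is the set of arcs from $z$ to $M_0$. On an Eulerian instance it is valid for every such partition, because $x(\delta(M_2))$ is even and some arc of $x$ leaves $z$.

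With many isolated required vertices, testing whether an integer point lies in a routing polyhedron is NP-hard, already for the Graphical TSP (Carr & Simonetti, 2020). The situation is different for $G_1$ with $p=2$ and for $G_0$ with $p=3$.

**Theorem 6** *Let an Eulerian instance consist of one R-set and at most two further isolated required vertices, with no arc between these two. Every integer $x\ge0$ that satisfies (1), all inequalities (4), and $x(A^+(z))\ge1$ at these vertices belongs to $\mathrm{MGRP}(G)$.*

**Proof:** By (1), inflow equals outflow at each of these vertices $z$. Call $z$ *light* if this value is 1, and let $(u,z)$ and $(z,w)$ then be its arcs in $x$.

Let $M_2$ be the component of $w$ in the undirected support of $x$ with $z$ deleted. Inequality (4) forces $u\in M_2$, so a light vertex lies on a cycle of the support. It follows that the support has an even subgraph $Z$ containing both arcs at every light vertex. For two light vertices, take one of their cycles if it contains both, and the symmetric difference otherwise.

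Put $t=x+x^R$ and $m=x^R+Z\le t$. By (1) and Hoffman's circulation theorem, there is a circulation $f$ with $f_a=t_a$ on arcs and $|f_e|\le t_e$ on edges. The links with odd $m_e$ form an even subgraph, so there is also a signed integer circulation $g\equiv m\pmod2$.

Split each $z$ into an entry and an exit joined by a new arc, and extend $f$ and $g$ to it. The circulation $(f-g)/2$ is a convex combination of integer circulations obtained by rounding each coordinate up or down. So $f$ is a convex combination of integer circulations $f^k\equiv g\pmod 2$, in which each coordinate is rounded up or down to the next integer of its prescribed parity.

Define $t^k_e=\max(|f^k_e|,m_e)$ on the original links. On arcs, $f_a\ge m_a$ gives $f^k_a\ge m_a$, so $t^k_a=f^k_a$. On edges, $t^k_e\equiv f^k_e\pmod2$, so the copies can be oriented with net flow $f^k_e$. Each light vertex is visited because $t^k\ge Z$. Any other $z$ has flow at least 2 in $f$, hence at least 1 in $f^k$. All neighbours of these vertices lie in the remaining R-set, so $t^k-x^R$ is a semitour.

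The function $\xi\mapsto\max(|\xi|,m_e)$ is affine between consecutive integers of the parity of $m_e$. The corresponding convex combination of the $t^k$ therefore equals $t$ on arcs and is at most $t$ on edges. Increasing an edge coordinate preserves membership in MGRP($G$), since two copies of an edge can be added to any semitour. ♦

## 7 Conclusions

For a fixed number $p\ge2$ of Eulerian components, the approximability of the deadheading cost changes from unbounded to exactly 2 at the reserve $\lambda=2(p-1)$, assuming P ≠ NP. Without required arcs, the same threshold governs the strength of configuration inequalities on any fixed number $r\ge p$ of node sets.

One required cycle with one extra vertex already forces ratio 2, and a second extra vertex removes every finite guarantee. On these instances, inequalities that improve the worst case must use a linear number of node sets. By contrast, the known K-C$_{02}$ inequalities give the exact optimal value there once integrality is imposed.

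The ratios proved here concern deadheading cost. For the total tour cost we have shown only NP-hardness.
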